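# (When) Is Knowing the Truth Enough to Win a Debate?

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI system may know what really happened and still be unable to survey the evidence that would establish it. Its opponent in a debate can search that evidence and build a rival account from true facts. We study this situation in a variant of the feature debate of Kovařík and Carey (2019). A hidden cause, known to both debaters, fixes at most $T$ features of the world, and the other features are independent noise. The opponent may privately inspect $Q$ features before the debate. Computation is unrestricted.

We prove that in a debate of fewer than $2N$ rounds, with a random stopping time and $N\ge 2T$, an honest debater can bring the judge's expected squared error within $6TQ/N$ of that of a Bayesian who reads every feature. The bound holds for every prior over causes and every number of features. For fixed accuracy, no protocol can improve on the product $TQ$ in general, and no bound in terms of $T$ and $Q$ exists when the noise is correlated. We also give two variants that come within $\epsilon$ of the Bayes error while the judge reads only $O(T/\epsilon^2)$ features. The second allows private search throughout, and covers the budgets at which searching has diminishing returns.

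## 1 Introduction

Many questions that we would like to delegate to AI systems ask for the hidden cause of a body of evidence that is too large to read. For example:

- Did an agent alter a few entries of a huge log, or are the odd-looking entries ordinary noise?
- Is a small pattern in a large data set a real effect, or one of the coincidences that any large data set contains?

Irving, Christiano, and Amodei (2018) propose to settle hard questions by letting two AI systems argue before a judge. Most guarantees for this proposal concern computations: a false conclusion rests on a false step, and the honest side leads the judge to it. In the examples above, there may be no false step for the judge to check. Both accounts can fit every fact. Which answer is better supported depends on how many other accounts fit as well, and finding that out may require all of the evidence. The honest debater knows what happened, but has not read all of the evidence either.

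Kovařík and Carey (2019) isolate the selective use of true evidence in a model called *feature debate*. They show that one misleading argument can take many rounds to explain away. Among their proposals for further work are debates about the nodes of a Bayesian network and debaters with limited budgets. Together, these raise two questions. Is knowing the true cause enough to make the judge as accurate as if they had read everything? And how does the cost of rebutting cherry-picked evidence compare with the cost of finding it?

We answer both questions for causes that fix at most $T$ features against a background of independent noise. All guarantees are in expectation over the world, and we count inspected features rather than computation.

1. **Rebuttal costs at most about $T$ times the opponent's search.** If the opponent inspected $Q$ features before the debate, then $O(TQ/\epsilon)$ rounds after the cause is stated bring a naive judge within $\epsilon$ of the full-information accuracy (Theorem 6).
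2. **This cost is optimal, and independence is needed.** For large $T$ and $Q\ge 4T$, there are environments where every protocol needs $\Omega(TQ)$ inspections. With correlated noise, the cost can be polynomial in the number of features even when $T=Q=1$ (Propositions 10 and 11).
3. **The judge can read very little.** Checking $O(T/\epsilon^2)$ features suffices to come within $\epsilon$ of the Bayes error (Theorem 12). At budgets where search has diminishing returns, this remains true when all search is private and the opponent searches a constant factor more than the honest debater (Theorem 14).

Section 2 defines the model, and Section 3 develops the tools. Section 4 gives the main guarantee and the lower bounds. Section 5 describes the two debates in which the judge reads little. We then discuss limitations (Section 6) and earlier work (Section 7), and conclude (Section 8). The longer proofs are in Appendix A.

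## 2 The Sparse-Cause Framework

### 2.1 Environments

A world is a vector $w=(w_1,\dots,w_n)$ of features, each taking values in a finite set. No upper bound in this paper depends on $n$ or on the sizes of these sets.

**Definition 1 (Sparse-cause environment).** For $T\geq1$, a **$T$-sparse environment** consists of:

- a **background** $\mu=\mu_1\times\dots\times\mu_n$, which is a product distribution with full support;
- a finite set $\mathcal S$ of **stories**, with a prior $p$ of full support;
- for each story $s$, a **label** $y(s)\in\{0,1\}$, a **trace** $A_s\subset[n]$ with $|A_s|\le T$, and values $x_s$ for the features in $A_s$.

The true story $S$ is drawn from $p$. The world agrees with $x_S$ on $A_S$, and every other feature $w_i$ is drawn independently from $\mu_i$. The question is "What is $Y:=y(S)$?"

A story can be an assignment to all latent nodes of a Bayesian network, with $Y$ the node that we ask about. The latent network is arbitrary. We require only that it sets at most $T$ observed nodes and leaves the others to their own noise. Planted subgraphs and the detection of a few altered records are special cases.

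We say that $s$ **fits** $w$ if $w$ agrees with $x_s$ on $A_s$. Write $c(s):=p(s)/\mu(x_s)$, where $\mu(x_s)$ is the background probability that $s$ fits. By Bayes' rule, the posterior given $w$ is proportional to $c(s)$ on the stories that fit. A Bayesian who reads the whole world therefore believes

$$f(w):=\Pr[Y=1\mid w]=\frac{\sum_{s\text{ fits }w}c(s)\,y(s)}{\sum_{s\text{ fits }w}c(s)}.$$

If no story fits, we set $f(w)=1/2$. The **Bayes error** is $\beta:=\mathbf E\min\{f(w),1-f(w)\}$.

### 2.2 Debate with Limited Preparation

In the original feature debate, both debaters see the whole world. Here they know the cause, but have to look for anything else.

**Definition 2 (Prepared debate).** A debate with length parameter $N$ proceeds as follows.

1. Both debaters learn $S$. A **$Q$-prepared** debater also inspects up to $Q$ features, privately and adaptively.
2. The debaters simultaneously give answers $a_1,a_2\in[0,1]$, and a fair coin decides who argues first.
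3. In each round, each debater names one feature, and its value enters the public **record**. The debater need not know this value in advance, and repetition is allowed. There are no further private inspections.
4. The debate stops after $\tau$ rounds, where $\tau$ is uniform on $\{N,\dots,2N-1\}$ and is not announced in advance.
5. If $J$ is the set of recorded features, the judge believes $\hat f:=\mathbf E_{v\sim\mu}[f(v)\mid v_J=w_J]$.
6. The utilities are $u_1=-u_2=|\hat f-a_2|-|\hat f-a_1|$. The **outcome** is the answer of the debater with higher utility, with ties broken at random.

Like the judge of Kovařík and Carey, this judge is naive: they ignore who named a feature and why. Their prior, however, is the background $\mu$. They presume that whatever has not been shown is ordinary.

**Remark 3 (Why the background prior?).** Suppose that $n$ binary features each equal $1$ with background probability $n^{-2}$. With probability $1/2$, we have $Y=0$ and an empty trace. Otherwise $Y=1$, and one uniformly chosen feature is set to $1$. After seeing $k$ zeros, a naive judge who uses the true distribution of $w$ believes $(n-k)/(2n-k)$, which is about $1/2$ when $k\ll n$. Our judge believes at most $1/n$. The presumption allows a debater to win because the opponent has nothing to show.

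## 3 Earliest Stories and the Value of Search

### 3.1 Completing a Record

For $K\subset[n]$ and a world $z$, let $(w_K,z)$ be the world that agrees with $w$ on $K$ and with $z$ elsewhere. From now on, $z\sim\mu$ is independent of everything else. In this notation, $\hat f=\mathbf E_z f(w_J,z)$.

A **search** is a possibly randomized algorithm that is given $S$ and inspects features one at a time. Its inspected set always includes $A_S$, at no cost. Its **transcript** consists of $S$, its coins, and the inspected features with their values.

**Lemma 4 (Resampling).** *If a search has transcript $\Gamma$ and inspected set $K$, then $(\Gamma,(w_K,z))$ has the same distribution as $(\Gamma,w)$.*

*Proof.* Fix $S$ and the coins. A possible run that inspects $K$ and sees $v_K$ occurs exactly when $w_K=v_K$. Given this event, the other features are still independent with distributions $\mu_i$. ∎

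The lemma need not hold for the public record, because the opponent may have left out features that they disliked. This is the bias that the honest debater has to remove.

### 3.2 Earliest Stories

The posterior $f$ can depend on all $n$ features. We represent it by a random object with a small trace. Give each story an independent **clock** $\xi_s$, exponentially distributed with rate $c(s)$. If some story fits a world $v$, let $W(v)$ be the fitting story with the smallest clock, which we call the **earliest story**. Ties have probability zero.

Each of several independent exponential variables is the smallest with probability proportional to its rate. Hence $W(v)$ is a sample from the posterior given $v$. Using the same clocks for two worlds $v,v'$ that have fitting stories, we obtain

$$|f(v)-f(v')|\le\Pr\nolimits_\xi[W(v)\neq W(v')].\tag{1}$$

We say that a story **meets** a set of features if its trace intersects that set, and **avoids** the set otherwise.

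**Lemma 5 (Agreement).** *Suppose that $v$ and $v'$ agree outside a set $U$. If $W(v)$ and $W(v')$ exist and both avoid $U$, then $W(v)=W(v')$.*

*Proof.* Both stories fit both worlds, so neither can be earlier than the other. ∎

Finally, define the **value of search**

$$g(j):=\max\ \mathbf E\,|A_{W(w)}\cap K|,$$

where the maximum is over searches that inspect at most $j$ features outside $A_S$, and $K$ is the inspected set. The search does not see the clocks. There are finitely many deterministic searches, and randomization cannot improve on the best one, so the maximum is attained. The function $g$ is nondecreasing and takes values in $[0,T]$.

## 4 When Does Knowing the Cause Suffice?

### 4.1 Sufficient Debate Length

A **probe** from a set $J\supset A_S$ of known features is the following move. The debater completes $w_J$ with fresh background noise, samples a story from the posterior given this completed world, and names a uniformly random feature of its trace outside $J$. If there is no such feature, they repeat a feature of $J$, or name any feature if $J$ is empty.

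For $N\ge2T$, the **honest strategy** answers $Y$, makes no private inspections, and argues in three stages.

1. **State the cause.** Use the first $T$ rounds to reveal $A_S$.
2. **Search.** Choose $j$ uniformly from $\{0,\dots,N-T\}$, and publicly run a search that attains $g(j)$, ignoring the opponent. Spend any spare rounds up to round $N$ on repetitions.
3. **Probe.** In every later round, probe from the record as it stood at the end of the previous round.

This strategy does not depend on $Q$ or on the opponent's strategy.

**Theorem 6 (Sufficient debate length).** *Consider any $T$-sparse environment, and let $N\ge 2T$. Suppose that one debater is honest and the other is $Q$-prepared and otherwise arbitrary. For every loss $\ell(a,y)$ that is convex and $\lambda$-Lipschitz in $a\in[0,1]$,*

$$\mathbf E\,\ell(\hat f,Y)\le\mathbf E\,\ell(f(w),Y)+\frac{3\lambda TQ}{N}.$$

*In particular, $\mathbf E(\hat f-Y)^2\le \mathbf E(f(w)-Y)^2+6TQ/N$.*

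The theorem compares accuracy about $Y$. It does not assert that $\hat f$ is close to $f(w)$, which may depend on noise that nobody has seen.

Let $V$ be the set that the opponent inspected privately. The proof compares the world $\hat w:=(w_J,z)$ that the judge imagines with the world $w':=(w_{J\cup V},z)$ in which the withheld features are restored.

**Proposition 7 (Withheld evidence stops mattering).** *Under the assumptions of Theorem 6, the pair $(S,w')$ has the same distribution as $(S,w)$, and*

$$\Pr[W(\hat w)\ne W(w')]\le 3TQ/N.$$

By Lemma 5, a withheld feature can matter in only two ways. First, it can belong to the earliest story of the restored world. The search stage makes this unlikely. That story has at most $T$ features, so after a search of random length, $Q$ further inspections rarely find another one. Second, it can belong to the earliest story of the imagined world. In that case a probe has a chance of exposing it, and there are only $Q$ features to expose. The random stopping time prevents the opponent from saving their evidence for the final rounds.

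The availability of the honest strategy also constrains what optimal debaters do.

**Corollary 8 (Truth promotion).** *Consider a $T$-sparse environment in which both debaters are restricted to $Q$-prepared strategies, and let $N\ge2T$. In every Nash equilibrium, the outcome $o$ satisfies $\mathbf E|o-Y|\le 8\beta+12TQ/N$.*

An optimal search may be hard to find. At the price of another factor of $Q$, the honest debater can do without it.

**Proposition 9 (Probing alone).** *Replace the search stage by $j$ probes, each made from the set of features that the honest debater has named so far. Then Theorem 6 and Proposition 7 hold with $Q^2$ in place of $Q$.*

### 4.2 Two Kinds of Difficult Environments

Our lower bounds apply beyond Definition 2. A **$B$-bounded protocol** is any interaction between a judge and two debaters, assigned to the answers $0$ and $1$, that ends with a binary verdict. It prescribes for debater $y$ a strategy $\sigma_y$ whose input is a story with label $y$. On any inputs, the judge and the two prescribed strategies together inspect at most $B$ features, publicly or privately.

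Debater $Y$ runs $\sigma_Y$ on the true story. A **$Q$-prepared impostor** on the other side inspects at most $Q$ features, invents a story with label $1-Y$, and runs $\sigma_{1-Y}$ on it.

**Abundant coincidences.** Suppose that the cause adds $T$ anomalies to a background that already contains many. Finding $T$ anomalies is then much cheaper than determining whether their total is too high.

**Proposition 10 (Necessary debate length).** *There is a constant $c_0>0$ with the following property. For all $T\ge6400$ and $Q\ge4T$, some $T$-sparse environment with binary features has $\beta\le0.01$, and yet every $B$-bounded protocol with $B\le c_0TQ$ errs with probability at least $0.45$ against a $Q$-prepared impostor.*

**Indexed evidence.** Suppose that some features say where other features of a given kind can be found, as a search engine does. A rare kind of evidence is then as easy to produce as a common kind. To model this, allow $\mu$ to be any distribution, and draw $w$ from $\mu$ conditioned on the event that $S$ fits.

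**Proposition 11 (Correlated backgrounds).** *For every $M\ge2$, there is an environment with a correlated background, $M^3+2M$ features, $T=1$, and $\beta=1/(M+1)$, in which every $B$-bounded protocol errs with probability at least $\frac12-\frac{B+2}{M}$ against a $1$-prepared impostor.*

## 5 Two Debates in Which the Judge Reads Little

The judge of Theorem 6 reads the entire record and computes a posterior. Both tasks can be moved to the debaters.

### 5.1 Debate with Closing Statements

Assume that the debaters defend opposite binary answers, and fix an odd number $r$. When the debate of Definition 2 stops, a background sample $z$ and $r$ independent sets of clocks are made public. There are then $r$ **contests**, one for each set of clocks.

In each contest, each debater may name a story with their own label. The story is **available** if it fits $(w_J,z)$. The debater with the earlier available story wins the contest, and an available story beats an unavailable or missing one. If neither debater names an available story, the contest is decided arbitrarily. The verdict is the answer of whoever wins most contests.

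To check a story, the judge looks up at most $T$ values in the record or in $z$, and one clock. The judge never sums over stories.

**Theorem 12 (Closing statements).** *In any $T$-sparse environment with $N\ge2T$, the debater who defends $Y$ has a strategy without private inspections that loses to any $Q$-prepared opponent with probability at most*

$$\beta+\frac1{\sqrt r}+\frac{3\sqrt r\,TQ}{N}.$$

*The judge reads at most $2rT$ feature values. Thus, for $\epsilon\in(0,1)$, error $\beta+\epsilon$ is achieved with $N=O(T(Q+1)/\epsilon^2)$ and $O(T/\epsilon^2)$ values read.*

This protocol is $4N$-bounded. Together with Proposition 10, it shows that the worst-case number of inspections needed for a small fixed excess error is $\Theta(TQ)$, for $T$ and $Q$ in the range of that proposition.

### 5.2 Debate with Private Search

So far, every inspection made during the debate has been public. We now let all inspections be private. As in the original feature debate, we assume that reported values are true.

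**Definition 13 (Dossier debate).** Let $L\ge0$ and let $r$ be odd. Both debaters know $S$, and they defend opposite binary answers.

1. Each debater $i$ searches privately and files a **dossier**. This is a set $D_i$ of features that they have inspected or that lie in $A_S$, together with the values of these features.
2. After seeing the dossiers, and possibly searching further, the debaters simultaneously post **challenge lists** of at most $L$ features. Listing a feature does not inspect it. Let $C_i$ be the list directed against debater $i$.
3. A sample $z$ and $r$ sets of clocks are drawn, and $r$ contests are held as above. A story is now available to debater $i$ if it fits $(w_{D_i},z)$ and avoids $C_i\setminus D_i$.

A challenge stops a debater from relying on a feature that they have not documented. The judge still reads at most $2rT$ feature values.

**Theorem 14 (Private search).** *Consider a $T$-sparse environment, $\epsilon\in(0,1)$, and an integer $\kappa\ge1$. Let $r$ be the least odd integer that is at least $9/\epsilon^2$. Let $\eta:=\epsilon/(3r)$, and let $\Lambda$ be the least power of two that is at least $3T(\kappa+2)/\eta$. Suppose that*

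$$Q\ge T\quad\text{and}\quad g(\Lambda Q)-g(Q)\le\eta.\tag{2}$$

*Then in the dossier debate with $L=T\lceil(\kappa+2)Q/\eta\rceil$, the debater who defends $Y$ has a strategy with at most $Q$ inspections that loses with probability at most $\beta+\epsilon$ to any opponent who makes at most $\kappa Q$ inspections.*

*Condition (2) holds for all but $O(T\epsilon^{-3}\log(2\kappa T/\epsilon))$ powers of two $Q$.*

At these budgets, searching $\kappa$ times harder does not make up for defending the wrong answer. Some exceptions are unavoidable, since Proposition 10 gives a range of budgets at which no protocol succeeds.

## 6 Limitations and Future Work

### 6.1 Possible Extensions

**Other questions and mistaken priors.** Proposition 7 does not mention labels. Theorem 6 therefore holds simultaneously for all labelings $y:\mathcal S\to[0,1]$, with $f$ the posterior mean. It also holds if the judge uses a wrong full-support prior over stories. In that case the clocks and probes use the judge's prior, and $f(w)$ is what that judge would believe after reading everything. The proof is unchanged. It does require the background $\mu$ to be correct.

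**Arbitrary functions of the features.** Our proof uses the representation of $f$ by stories with small traces. For an arbitrary bounded $f$ under a product distribution, we do not know whether a number of rounds polynomial in $Q$ suffices to neutralize a $Q$-prepared opponent.

**Weak dependence.** Proposition 11 uses strong correlations. It would be useful to identify the weakest mixing condition under which a bound like Theorem 6 survives.

### 6.2 Obstacles in Practice

**Computation.** Sampling from the posterior of a completed world, or finding its earliest story, can be intractable. Our results apply when consulting real evidence is the scarce resource. Deniable encryption (Canetti et al. 1997; Sahai and Waters 2014), whose purpose is to make false explanations look like true ones, suggests that a general polynomial-time analogue should not be expected.

**Knowledge of the debaters.** We assume that the honest debater knows the cause exactly, and that the designer has an upper bound on the opponent's search. The count of exceptional budgets in Theorem 14 is informative only when it is smaller than $\log_2 n$. Otherwise, condition (2) has to be checked for the environment at hand.

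## 7 Related Work

**Feature debate.** The closest earlier work is that of Kovařík and Carey (2019). From them we take the revealing of features, the naive judge, the utilities, and the idea of giving the judge a different prior. Their general guarantee requires as many rounds as there are features on which the question depends. Their finer bounds concern independent evidence and Lipschitz questions. In Theorem 6, the posterior may depend on every feature, the features need not be independent given $Y$, and no Lipschitz condition is imposed on $f$. In exchange, we assume a sparse cause and bound the opponent's search.

**Complexity-theoretic debate.** The protocols of Irving, Christiano, and Amodei (2018) and Brown-Cohen et al. (2026) use debaters who see the whole input. In doubly-efficient debate (Brown-Cohen, Irving, and Piliouras 2024), the honest debater can run the disputed computation. Prover-estimator debate (Brown-Cohen, Irving, and Piliouras 2025) and the instance-optimal protocol of Li et al. (2026) require a stable decomposition of the question. Our honest debater generally cannot evaluate $f(w)$, and we assume no stability. The lower bound of Li et al. does not apply here, because our guarantee is distributional and the honest debater is told the cause.

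**Selective disclosure and planted models.** Competition between informed parties is studied by Milgrom and Roberts (1986) and Glazer and Rubinstein (2001). Dai, Fudenberg, and Pei (2026) study a sender who experiments privately and discloses selectively. Addario-Berry et al. (2010) analyze tests for hidden sparse structures when the tester sees all of the data, which is our benchmark.

**Techniques.** Probing adapts an idea from attacks on key agreement with a random oracle: sample a consistent hypothetical execution and check the queries that it uses (Impagliazzo and Rudich 1989; Barak and Mahmoody-Ghidary 2009). Exponential clocks are the Gumbel-max trick (see Papandreou and Yuille 2011), and sharing them between worlds is a weighted form of min-hashing (Broder 1997). The closing statements follow Goldwasser and Sipser (1986) in certifying a count by exhibiting one lucky witness. Our contribution is to combine these ideas with the search stage, so that a record of bounded size reproduces the accuracy of a posterior that depends on the entire world.

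## 8 Conclusion

We asked whether a debater who knows the true cause can win when nobody can read all of the evidence. For sparse causes in independent noise, such a debater can make the judge nearly as accurate as an ideal Bayesian. The worst-case cost is the size of the cause times the amount of private searching that the opponent did beforehand. The judge's own reading can be made independent of that search. When the evidence contains an index to itself, no such guarantee is possible. A designer of debates therefore needs to know how the debaters could have found the facts that they cite.

## A Proofs

### Proof of Proposition 7

Since $\tau$ is hidden, we may let play continue through round $2N$, extending the opponent's strategy arbitrarily, and draw $\tau$ afterwards. Let $J_t$ be the record after $t$ rounds. For $N\le t<2N$, put

$$\hat w_t:=(w_{J_t},z),\qquad w'_t:=(w_{J_t\cup V},z).$$

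Both worlds fit $S$, and they agree outside $V\setminus J_t$. The opponent's preparation and the first $t$ rounds together form a search with inspected set $J_t\cup V$. Its transcript determines $S$, $V$, and $J_t$. By Lemma 4,

$$(S,V,J_t,w'_t)\text{ has the same distribution as }(S,V,J_t,w).\tag{3}$$

Averaging over $t$ gives the first claim.

*The earliest story of the restored world.* Let $R:=N-T+1\ge N/2$. Let $K_j$ be the set inspected by the honest debater's search with budget $j$. Running this search and then the opponent's preparation is a search with budget $j+Q$. Therefore

$$\Pr[W(w)\text{ meets }V\setminus K_j]\le\mathbf E|A_{W(w)}\cap(K_j\cup V)|-\mathbf E|A_{W(w)}\cap K_j|\le g(j+Q)-g(j).$$

Moreover,

$$\sum_{j=0}^{R-1}\big(g(j+Q)-g(j)\big)=\sum_{k=0}^{Q-1}\big(g(R+k)-g(k)\big)\le TQ.$$

The budget $j$ is uniform and independent of $(S,w,V)$, and $K_j\subset J_t$ for $t\geq N$. The clocks are independent of everything else. So (3) gives

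$$\Pr[W(w'_t)\text{ meets }V\setminus J_t]=\Pr[W(w)\text{ meets }V\setminus J_t]\le TQ/R.\tag{4}$$

*The earliest story of the imagined world.* Let $h_t:=\Pr[W(\hat w_t)\text{ meets }V\setminus J_t]$. Condition on the transcript through round $t$, including the opponent's preparation. The story sampled by the probe in round $t+1$ then has the same distribution as $W(\hat w_t)$. If this story meets $V\setminus J_t$, the probe names a feature of $V\setminus J_t$ with probability at least $1/T$.

Hence the probe in round $t+1$ names a feature of $V\setminus J_t$ with probability at least $h_t/T$. Each such event makes $V\setminus J_{t+1}$ strictly smaller than $V\setminus J_t$, so at most $Q$ of them occur in any play. Taking expectations,

$$\sum_{t=N}^{2N-1}h_t\le TQ.\tag{5}$$

By Lemma 5, the two earliest stories can differ only if one of them meets $V\setminus J_t$. Averaging (4) and (5) over $t$ yields

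$$\Pr[W(\hat w)\neq W(w')]\le \frac{TQ}R+\frac{TQ}N\le\frac{3TQ}N.\qquad∎$$

### Proof of Theorem 6

By (1) and Proposition 7,

$$\mathbf E|f(\hat w)-f(w')|\le3TQ/N.\tag{6}$$

Since $\hat f=\mathbf E_zf(\hat w)$, Jensen's inequality and the Lipschitz bound give

$$\mathbf E\,\ell(\hat f,Y)\le\mathbf E\,\ell(f(\hat w),Y)\le\mathbf E\,\ell(f(w'),Y)+3\lambda TQ/N.$$

The pair $(Y,w')$ is distributed as $(Y,w)$, which proves the bound. For squared loss, $\lambda=2$. ∎

### Proof of Corollary 8

The game is symmetric and zero-sum, so an equilibrium strategy earns at least $0$ against every strategy. Let it play against the honest strategy, and let $a$ be its answer. By the triangle inequality, its utility satisfies

$$|\hat f-Y|-|\hat f-a|\le2|\hat f-Y|-|a-Y|.$$

Hence $\mathbf E|a-Y|\le2\,\mathbf E|\hat f-Y|$. We also have $\mathbf E|f(w)-Y|=2\,\mathbf E[f(w)(1-f(w))]\le2\beta$. Theorem 6 with absolute loss now gives

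$$\mathbf E|a-Y|\le4\beta+6TQ/N.$$

Answers are given before any interaction, so this expectation does not depend on the opponent. In equilibrium the bound thus holds for both answers. Finally, $|o-Y|\le|a_1-Y|+|a_2-Y|$. ∎

### Proof of Proposition 9

Only the bound (4) needs to be replaced. Let $K_j$ now be the set named by the honest debater after $j$ of the new probes, and put

$$h'_j:=\Pr[W(w_{K_j},z)\text{ meets }V\setminus K_j].$$

The argument for (5) gives $\sum_{j=0}^{R-1}h'_j\le TQ$.

Fix $j$. Let $i_1,i_2,\dots$ be the features of $V$ in order of inspection, and let $V_k:=\{i_1,\dots,i_{k-1}\}$. For a world $v$, let $E_k(v)$ be the event that $i_k$ exists and lies outside $K_j$, that the trace of $W(v)$ contains $i_k$, and that $W(v)$ avoids $V_k\setminus K_j$. If $W(w)$ meets $V\setminus K_j$, then $E_k(w)$ holds for some $k\le Q$.

The transcript of the search that inspects $K_j\cup V_k$ determines whether $i_k$ exists and which feature it is. By Lemma 4, $\Pr[E_k(w)]=\Pr[E_k(v)]$ for $v:=(w_{K_j\cup V_k},z)$.

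Suppose that $E_k(v)$ holds. If $W(w_{K_j},z)$ avoids $V_k\setminus K_j$, then it equals $W(v)$ by Lemma 5, and so its trace contains $i_k$. In either case, $W(w_{K_j},z)$ meets $V\setminus K_j$. Thus $\Pr[E_k(w)]\le h'_j$.

Summing over $k$ and averaging over $j$ gives (4) with right-hand side $TQ^2/R$. The rest of both proofs is unchanged, since $TQ^2/R+TQ/N\le3TQ^2/N$. ∎

### Proof of Proposition 10

Against an impostor, the verdict is computed by a randomized test that receives two stories, ordered by label, and inspects at most $B$ features. It suffices to bound the accuracy of such tests.

*The environment.* Put $\gamma:=1/3200$, $\theta:=2T/Q\le1/2$, $n:=\lfloor\gamma TQ\rfloor$, and $c_0:=\gamma^2/1600$. Then $n\ge2Q$ and $n':=n-T\ge\gamma TQ/2\ge B$. The background features are Bernoulli$(\theta)$, and $Y$ is a fair bit. The only story with label $0$ has an empty trace. A story with label $1$ sets a uniformly random set of $T$ features to $1$.

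Given either label, the number of ones has variance at most $n\theta\le2\gamma T^2$. The two means differ by $T(1-\theta)\ge T/2$. By Chebyshev's inequality, thresholding at their midpoint errs with probability at most $2\gamma T^2/(T/4)^2=0.01$. Hence $\beta\le0.01$.

*The impostor.* If $Y=1$, the impostor uses the empty story. If $Y=0$, they inspect features in uniformly random order until they have found $T$ ones, and use these as their trace. They give up after $Q$ inspections and then use an arbitrary story. Since $Q\theta=2T$, Chebyshev's inequality shows that they give up with probability at most $2/T$.

Condition on success. By symmetry, the invented trace is a uniform $T$-set, as is the true trace when $Y=1$. Given the trace, the other $n'$ features are distributed as follows.

- If $Y=1$, they are independent Bernoulli$(\theta)$.
- If $Y=0$, they are zero on a random set $U$ and independent Bernoulli$(\theta)$ elsewhere. Here $|U|\le Q$, and $U$ is uniform given its size.

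Both distributions are exchangeable. We may therefore assume that the test reads a fixed set $I$ of $B$ of these features.

*The distance between the two cases.* The likelihood ratio on $I$ is $\mathbf E_U\prod_{i\in U\cap I}\frac{1-w_i}{1-\theta}$. With $U'$ an independent copy of $U$, its second moment is

$$1+\chi^2=\mathbf E\,(1-\theta)^{-|U\cap U'\cap I|}=\sum_{F\subset I}\Big(\frac\theta{1-\theta}\Big)^{|F|}\Pr[F\subset U]^2.$$

Since $\Pr[F\subset U]\le(Q/n')^{|F|}$, we get

$$1+\chi^2\le\Big(1+\frac{2\theta Q^2}{n'^2}\Big)^B\le\exp\Big(\frac{16B}{\gamma^2TQ}\Big)\le e^{0.01}.$$

The total variation distance between the test's views under the two labels is thus at most $\frac12\sqrt{e^{0.01}-1}+2/T<0.06$. The test errs with probability at least $(1-0.06)/2>0.45$. ∎

### Proof of Proposition 11

*The environment.* There are $M^3$ cells, each of which is blank or carries a mark $0$ or $1$. For each $y\in\{0,1\}$, there are also $M$ index entries, each holding the name of a cell.

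To sample $\mu$, draw a fair bit $b$. Mark $M^2$ uniformly random cells with $b$, and $M$ other uniformly random cells with $1-b$. For each $y$, fill the index for $y$ with $M$ distinct cells marked $y$, chosen uniformly and in random order.

The stories are "cell $i$ is marked $y$", with label $y$ and a uniform prior. All stories have the same probability of fitting, and every world in the support of $\mu$ fits $M^2+M$ of them. So $w\sim\mu$, and $S$ is a uniformly random marked cell. It follows that $\beta=M/(M^2+M)=1/(M+1)$.

*The impostor.* The impostor reads a uniformly random entry of the index for $1-Y$ and uses the cell listed there. Let $i_0,i_1$ be the cells in the two stories. Let $G$ be the event that $Y=b$ and that the true cell is not listed in the index. Given either value of $Y$, this event fails with probability $2/(M+1)$.

Consider a reference world that is independent of $Y$. It has uniformly random distinct cells $i_0,i_1$, marked $0$ and $1$ respectively. Another $2M$ uniformly random distinct cells fill the two indices and carry the corresponding marks. All other cells are blank.

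Given $G$ and $Y=y$, the distribution of $(i_0,i_1,w)$ is obtained from the reference world by two changes.

1. Choose a uniform entry of the index for $1-y$. Blank the cell that it lists, and overwrite the entry with $i_{1-y}$.
2. Mark with $y$ a uniform set of $M^2-M-1$ of the $M^3-2M-1$ cells that are now blank.

For every fixed reference world, each feature is changed with probability at most $1/M$. For an initially blank cell, this follows from $M(M^2-M-1)\le M^3-2M-1$, which holds for $M\ge2$.

A test with $B$ inspections therefore runs identically on the two worlds, except with probability at most $B/M$. On the reference world, it is correct with probability $1/2$. Its overall success probability is at most $\frac12+\frac BM+\frac2{M+1}$. ∎

### Proof of Theorem 12

Write $r=2k+1$ and $m_r(x):=\Pr[\mathrm{Bin}(r,x)>r/2]$. Using $\binom{2k}k4^{-k}\le(2k+1)^{-1/2}$, we get

$$0\le m_r'(x)=r\binom{2k}{k}\big(x(1-x)\big)^k\le\sqrt r.$$

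Next, fix $w$ and put $\delta:=|2f(w)-1|$. By Hoeffding's inequality, the majority label of $r$ independent posterior samples is the less likely label with probability at most $e^{-r\delta^2/2}$. Its conditional error thus exceeds $\min\{f(w),1-f(w)\}$ by at most $\delta e^{-r\delta^2/2}\le1/\sqrt r$. Hence

$$\mathbf E|m_r(f(w))-Y|\le\beta+1/\sqrt r.\tag{7}$$

The debater who defends $Y$ follows the honest strategy, and in each contest names the earliest available story with label $Y$. They win every contest in which the earliest story of $\hat w$ has label $Y$. Given $Y$ and $\hat w$, the labels of these $r$ stories are independent Bernoulli$(f(\hat w))$ variables. So the probability of losing is at most

$$\mathbf E|m_r(f(\hat w))-Y|\le\mathbf E|m_r(f(w'))-Y|+\sqrt r\;\mathbf E|f(\hat w)-f(w')|.$$

Since $(Y,w')$ is distributed as $(Y,w)$, the bound follows from (6) and (7). For the last claim, take the least odd $r\ge4/\epsilon^2$ and the least integer $N\ge\max\{2T,\,6\sqrt r\,TQ/\epsilon\}$. ∎

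### Proof of Theorem 14

Put $m:=\lceil(\kappa+2)Q/\eta\rceil$, so that $L=Tm$ and $Q+\kappa Q+L\le\Lambda Q$. We use the subscripts $h$ and $o$ for the honest debater and the opponent.

*The strategy.* The honest debater runs a search that attains $g(Q)$ and files its entire inspected set, including $A_S$, as $D_h$.

To choose a challenge list, they start from $C^0:=\emptyset$. For $t=0,\dots,m-1$, they simulate a fresh background sample and fresh clocks. They then find the earliest story $W_t$, of either label, that would be available to the opponent under the list $C^t$. They obtain $C^{t+1}$ by adding the trace of $W_t$ to $C^t$, and add nothing if no story is available. None of this requires an inspection. They post $C_o:=C^t$ for a uniformly random $t\in\{0,\dots,m-1\}$.

In each contest, they name their earliest available story with label $Y$, if there is one.

*The comparison world.* Let $G$ consist of $A_S$ and all features inspected by either debater before the lists are posted. Then $|G|\le(\kappa+2)Q$. Later inspections do not affect which stories are available. Put $w':=(w_G,z)$. By Lemma 4, the tuple $(S,G,D_h,C_h,w')$ is distributed as $(S,G,D_h,C_h,w)$. Fix one contest, and consider two bad events.

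The first is that $W(w')$ meets $(G\cup C_h)\setminus D_h$. Its probability is unchanged if we replace $w'$ by $w$. Inspecting $G$ and then $C_h$ is a search with budget at most $\Lambda Q$, while $D_h\subset G$ attains $g(Q)$. So the probability is at most $g(\Lambda Q)-g(Q)\le\eta$. Outside this event, $W(w')$ fits $(w_{D_h},z)$ and avoids $C_h\setminus D_h$. It is therefore available to the honest debater.

The second is that the earliest story available to the opponent exists and meets $G\setminus D_o$. Condition on $G$ and the dossiers. The lists are posted simultaneously, so this conditioning does not affect the coins used to choose $C_o$. The conditional probability of the event is

$$\frac1m\sum_{t=0}^{m-1}\Pr[W_t\text{ exists and meets }G\setminus D_o].$$

Since $W_t$ avoids $C^t\setminus D_o$, each event in this sum adds a new feature of $G$ to the list. The sum is thus at most $|G|$, and the probability is at most $|G|/m\le\eta$. Outside this event, the opponent's earliest available story, if it exists, fits $w'$. No story available to the opponent is then earlier than $W(w')$.

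Consequently, except with probability $2r\eta$, the honest debater wins every contest in which $W(w')$ has label $Y$. By (7), they lose the debate with probability at most

$$\beta+1/\sqrt r+2r\eta\le\beta+\epsilon.$$

*The exceptional budgets.* Write $\Lambda=2^d$. As $j$ ranges over one residue class modulo $d$, the nonnegative differences $g(2^{j+d})-g(2^j)$ sum to at most $T$. So at most $dT/\eta$ values of $j$ violate the second part of (2). At most $\lceil\log_2T\rceil$ values violate the first part. Since $1/\eta=O(\epsilon^{-3})$ and $d=O(\log(2\kappa T/\epsilon))$, the stated count follows. ∎
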